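# Spectral DeepIV with Minimax-Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the least-norm solution in nonparametric instrumental variable (IV) regression, given a class $\mathcal G$ of conditional densities and a class $\mathcal H$ of structural functions. Under a source condition of order $\beta$, the Regularized DeepIV method of Li et al. (2024) has squared $L_2$ error $\delta_n^{2\min(\beta,2)/(2+\min(\beta,2))}$, where $\delta_n$ is the larger of the critical radii $\delta_{\mathcal G}$ and $\delta_{\mathcal H}$. We show that, under the same assumptions and for every $\beta>0$, the minimax rate is
$$
\min\Big\{\delta_{\mathcal H}^{\frac{2\beta}{1+\beta}},\,n^{-\frac{\beta}{2+\beta}}\Big\}+\min\{\delta_{\mathcal G},\delta_{\mathcal H}\}^2+\delta_{\mathcal G}^{2\min(\beta,2)} .
$$
The upper bound holds for all classes with these radii. The lower bound holds for the worst such classes, and no logarithmic factor separates the two. In particular, the rate $\delta_n^{2\beta/(1+\beta)}$, previously available only for $\beta\le1$, is attained for all $\beta$ using maximum likelihood, one eigendecomposition and least squares. We also obtain an $L_2$ oracle inequality for model selection and adaptation to unknown $\beta$.

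## 1 Introduction

Instrumental variables make it possible to learn structural relationships from confounded data. In nonparametric IV (NPIV) regression (Newey and Powell, 2003), one observes a covariate $X$, an outcome $Y$ and an instrument $Z$, and seeks a solution of
$$\mathbb E[Y-h(X)\mid Z]=0 .$$
There may be many solutions. We target the one of least $L_2$ norm, $h_0$.

Li et al. (2024) analyzed this problem with general function classes and without a minimax optimization oracle. Their method, Regularized DeepIV (RDIV), fits the conditional density of $X$ given $Z$ and inserts it into a Tikhonov-regularized loss. Their work and its successors leave three questions open. First, for $\beta>1$ the guarantees fall short of the exponent $2\beta/(1+\beta)$ familiar from deterministic inverse problems. Can that exponent be reached? Second, a conditional density is usually harder to learn than $h_0$. How accurate must the first stage be? Third, what is the best rate that any method can guarantee?

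**Table 1.** Squared $L_2$ rates with general function classes when all relevant complexities and nuisance errors equal $\delta_n$.

| | Rate | No minimax oracle | Lower bound |
|---|---|---|---|
| Bennett et al. (2023b) | $\delta_n^{2(\beta\wedge1)/(1+\beta\wedge1)}\wedge\delta_n^{2\beta/(2+\beta)}$ | | |
| Li et al. (2024) | $\delta_n^{2(\beta\wedge2)/(2+\beta\wedge2)}$; iterated, $\delta_n^{2\beta/(2+\beta)}$ | ✓ | |
| Ghassami et al. (2025) | $\delta_n^{2(\beta\wedge1)/(1+\beta\wedge1)}\wedge\delta_n^{2(\beta\wedge3)/(2+\beta\wedge3)}$ | ✓ | |
| This paper | $\big(\delta_n^{2\beta/(1+\beta)}\wedge n^{-\beta/(2+\beta)}\big)+\delta_n^{2(\beta\wedge1)}$ | ✓ | ✓ |

We answer these questions with a method called *Spectral DeepIV*. It keeps the first stage of RDIV, but uses the fitted density only to construct instruments and to precondition the moment equations. The equations themselves are evaluated on the observed residuals $Y-h(X)$. A final debiasing step removes the first-order effect of the density error in the directions about which the instruments carry little information.

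Our contribution is (a) an upper bound with separate dependence on $\delta_{\mathcal G}$, $\delta_{\mathcal H}$ and $n$, (b) a matching lower bound, and (c) guarantees under misspecification in which the approximation error is not amplified by ill-posedness.

## 2 Related Works

**Nonparametric IV problem.** Minimax rates over smoothness classes go back to Hall and Horowitz (2005) and Chen and Reiss (2011). Darolles et al. (2011) obtain $n^{-\beta/(2+\beta)}$ for $\beta\le2$ with sufficiently smooth densities. The exponent $2\beta/(1+\beta)$ is classical for deterministic noise (Engl et al., 1996). The exponents $\min(\beta,1)$ and $\min(\beta,2)$ appear in the discretization bounds of Plato and Vainikko (1990), and Hoffmann and Reiss (2008) treat noisy operators in white noise. These results do not cover arbitrary function classes.

For arbitrary classes, Bennett et al. (2023a,b) use adversarial objectives, with a class of test functions in place of a density class. The closest works are Li et al. (2024), which builds on Hartford et al. (2017), and Ghassami et al. (2025). The latter debias the RDIV loss. In our notation, their first-stage term is at best $\delta_{\mathcal G}^{4(\beta\wedge3)/(2+\beta\wedge3)}$, which is of larger order than our $\delta_{\mathcal G}^{2(\beta\wedge2)}$ for every $\beta>0$.

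Several of our ingredients have precedents. One branch of our method is two-stage least squares with spectral features, studied by Meunier et al. (2025) for injective operators. Our dual function $q_1$ is a version of the Lagrange multiplier of Bennett et al. (2023a). The debiasing step combines orthogonal scores (Chernozhukov et al., 2018), truncation in the spirit of Catoni (2012), and estimation over nets (Birgé, 2006).

**Model selection.** The oracle inequality of Li et al. (2024) divides the approximation error by the regularization parameter. Tan and Syrgkanis (2026) tune RDIV and its adversarial counterpart by a discrepancy principle, recovering the existing rates without knowing $\beta$. We use the method of Lepski (1991) to adapt at the faster rate.

## 3 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under the data distribution. Their empirical versions carry a subscript $n$, and $\mathbb E_n$ is the empirical mean. The Euclidean norm is $|\cdot|$, and $a\wedge b=\min(a,b)$.

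For a class $\mathcal F$, let
$$\bar R_n(r;\mathcal F)=\mathbb E\sup_f\Big|\frac1n\sum_{i=1}^n\varepsilon_if(X_i,Z_i)\Big| ,$$
where the $\varepsilon_i$ are Rademacher signs and the supremum is over $f=\gamma(f'-f'')$ with $f',f''\in\mathcal F$, $\gamma\in[0,1]$ and $\|f\|\le r$. The class has *critical radius at most* $\delta$ if $\bar R_n(\delta;\mathcal F)\le\delta^2$. By scaling, this implies $\bar R_n(r;\mathcal F)\le r\delta$ for $r\ge\delta$. As usual, we assume that optimizers exist and that suprema are measurable.

## 4 Problem Statement and Preliminaries

Let $Tf=\mathbb E[f(X)\mid Z]$, with adjoint $T^*a=\mathbb E[a(Z)\mid X]$, and let $r_0=\mathbb E[Y\mid Z]$. We assume that $Th=r_0$ has a solution in $L_2(X)$, and $h_0$ denotes the solution of least norm. Let $g_0(x|z)$ be the conditional density of $X$ with respect to a known probability measure $\mu$, such as normalized Lebesgue measure. The marginal density of $X$ is $p=\mathbb E[g_0(\cdot|Z)]$.

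We use three independent i.i.d. samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size $n$. Splitting a sample in this way changes critical radii by at most a constant factor. Unless stated otherwise, $\mathbb E_n$ refers to $\mathcal D_2$ and $\mathbb E_n'$ to $\mathcal D_3$.

Let $\delta_{\mathcal G},\delta_{\mathcal H}\le1$ be known upper bounds on the critical radii of $\mathcal G$ and $\mathcal H$. Fix $t\ge1$ such that
$$\nu:=\sqrt{t/n}\le\delta_{\mathcal G}\wedge\delta_{\mathcal H}.$$
"With high probability" (w.h.p.) means with probability at least $1-Ce^{-t}$, for an absolute constant $C$.

## 5 Spectral DeepIV

The method uses the density bound $B$ of Assumption 4 below. Given a density estimate $\hat g$, define
$$
\hat p=\max\{\mathbb E_n\hat g(\cdot|Z),1/B\},\qquad \hat Tf(z)=\int f\,\hat g(\cdot|z)\,d\mu,\qquad \hat Sa=\frac{\mathbb E_n[a(Z)\hat g(\cdot|Z)]}{\hat p}.
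$$
With $\langle f,f'\rangle_{\hat p}=\int ff'\hat p\,d\mu$, we have $\langle\hat Tf,a\rangle_n=\langle f,\hat Sa\rangle_{\hat p}$. Take the singular system for these two inner products:
$$\hat Tv_j=s_ju_j,\qquad\hat Su_j=s_jv_j .$$
These equations define $u_j$ and $v_j$ at every point.

Given a threshold $\sigma$, keep the indices $j=1,\dots,k$ with $s_j\ge\sigma$. Write $u=(u_j)_{j\le k}$ and $v=(v_j)_{j\le k}$, with spans $U$ and $V$. Let $P$ be the $\hat p$-orthogonal projection onto $V$, and set
$$
Q=I-P,\qquad\Omega=\mathbb E_n[u(Z)v(X)^\top],\qquad\hat T^\dagger y=\sum_{j\le k}\frac{\langle u_j,y\rangle_n}{s_j}v_j,\qquad a_f=\sum_{j\le k}\frac{\langle v_j,f\rangle_{\hat p}}{s_j}u_j .
$$

> **Algorithm 1 (Spectral DeepIV).**
> 1. On $\mathcal D_1$, compute the maximum likelihood estimator (MLE) $\hat g$ over $\mathcal G$.
> 2. On $\mathcal D_2$, compute $\tilde h$ by one of two options.
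>    - **IV:** return $v^\top\Omega^{-1}\mathbb E_n[u(Z)Y]$, clipped to $[-1,1]$.
>    - **LS:** start from any $h\in\mathcal H$ and repeat $\lceil\log_2n\rceil$ times
> $$h\leftarrow\arg\min_{h'\in\mathcal H}\big\|h'-Ph-\hat T^\dagger(Y-h(X))\big\|_{\hat p}^2 .$$

When $\beta>1$ and $\delta_{\mathcal G}>\delta_{\mathcal H}$, we refine $\tilde h$. Let $\mathcal A$ act as $T$ on functions of $X$ and as $T^*$ on functions of $Z$. Define $\hat{\mathcal A}$ from $\hat T$ and $\hat S$ in the same way, and put $m=\lceil\beta\rceil$. We use two sequences, whose terms are functions of $Z$ for odd $j$ and of $X$ for even $j$.

- For $f\in L_2(X)$, let $f_0=Qf$ and $f_j=\hat{\mathcal A}f_{j-1}$.
- For $h\in\mathcal H$, let $\hat q_1\in U$ solve $\mathbb E_n[v(X)\{\hat q_1(Z)-h(X)\}]=0$. Let $\hat q_{j+1}$ be the element of $V$ or $U$ with $\hat{\mathcal A}\hat q_{j+1}=\hat q_j$.

Let $[\,\cdot\,]_L$ denote clipping to $[-L,L]$, and define
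$$
F_{h,f}=(\tilde h-h)a_f-hf_0+\sum_{j=1}^m\hat q_j(f_{j-1}-f_j)-\tfrac12f^2,\qquad
J_h(f)=\mathbb E_n'\big[(Y-\tilde h)a_f+[F_{h,f}]_L\big].
$$
The statistic $J_h(h'-h)$ estimates $\frac12\|h-h_0\|^2-\frac12\|h'-h_0\|^2$.

> **Algorithm 2 (Debiasing),** with constants $C_1$ and $L$.
> 1. Take a maximal $\sigma^\beta$-separated subset of $\mathcal H$ in $L_2(\mu)$. Let $\mathcal N$ consist of its points within $L_2(\mu)$-distance $(C_1+1)\sigma$ of $\tilde h$.
> 2. Start from any $h\in\mathcal N$ and repeat $h\leftarrow\arg\max_{h'\in\mathcal N}J_h(h'-h)$ for $\lceil\log_2n\rceil$ rounds.

If a step of either algorithm is undefined, we return $0$.

**Remark 1 (Computation).** The singular system comes from the $n\times n$ matrix with entries $n^{-1}\int\hat g(\cdot|Z_i)\hat g(\cdot|Z_l)/\hat p\,d\mu$. Beyond this, Algorithm 1 needs only likelihood maximization and least squares, as RDIV does. Algorithm 2 has no adversary either, but it searches a net, and we do not claim that it is computationally efficient.

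## 6 Finite Sample Guarantees

After rescaling, the following assumptions are implied by those of the main theorem of Li et al. (2024).

**Assumption 2 (Source condition).** $h_0=(T^*T)^{\beta/2}w_0$ for some $\beta>0$ and some $w_0$ with $\|w_0\|\le R$.

**Assumption 3 (Realizability).** $h_0\in\mathcal H$ and $g_0\in\mathcal G$.

**Assumption 4 (Boundedness).** $Y$, $h_0$ and all $h\in\mathcal H$ take values in $[-1,1]$. Moreover $1/B\le g_0\le B$, and every $g\in\mathcal G$ is a conditional density bounded by $B$.

We do not require $\mathcal H$ to be convex, or to contain $w_0$ or any regularized solution. From now on, $\lesssim$ hides constants depending only on $B,R,\beta$. Define
$$
\Psi_t=\min\Big\{\delta_{\mathcal H}^{\frac{2\beta}{1+\beta}},\,(t/n)^{\frac{\beta}{2+\beta}}\Big\}+(\delta_{\mathcal G}\wedge\delta_{\mathcal H})^2+\delta_{\mathcal G}^{2(\beta\wedge2)} .
$$

**Theorem 5 ($L_2$ rate for Spectral DeepIV).** Suppose Assumptions 2–4 hold. Set $\sigma=K'\Psi_t^{1/(2\beta)}$, and return $\hat h=0$ if $\sigma>1$. Otherwise run Algorithm 1, with option LS if $\delta_{\mathcal H}^{1/(1+\beta)}\le\nu^{1/(2+\beta)}$ and option IV if not. If $\beta>1$ and $\delta_{\mathcal G}>\delta_{\mathcal H}$, then also run Algorithm 2. For suitable constants $K',C_1,L$ depending only on $B,R,\beta$, the output satisfies, w.h.p.,
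$$\|\hat h-h_0\|^2\lesssim\Psi_t .$$

**Theorem 6 (Lower bound).** Let $\beta>0$ and $\delta_{\mathcal G},\delta_{\mathcal H}\in[\sqrt{2/n},1]$. There are classes $\mathcal G,\mathcal H$ and a finite family $\mathcal P$ of distributions with the following properties. Under each member of $\mathcal P$, Assumptions 2–4 hold with $B=2$, $R=1$ and $w_0\in\mathcal H$, and the critical radii are at most $\delta_{\mathcal G}$ and $\delta_{\mathcal H}$. Every estimator based on $3n$ observations satisfies
$$\max_{\mathbb P\in\mathcal P}\mathbb P\big(\|\hat h-h_0\|^2\ge c_\beta\Psi_1\big)\ge1/4,$$
where $c_\beta>0$ depends only on $\beta$.

Taking $t$ to be a large constant shows that $\Psi_1$ is the minimax rate.

**Sketch of the proof.** Theorem 5 follows from three lemmas, proved in Appendices A and B. Throughout, $K$ is a sufficiently large constant, $\ell=t+\log(e/\sigma)$, and
$$K\delta_{\mathcal G}\le\sigma\le1. \tag{1}$$
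The lemmas assume (1), Assumptions 2 and 4, and a first stage satisfying
$$0\le\hat g\le B,\qquad\mathbb E_Z\int(\hat g-g_0)^2(x|Z)\,d\mu(x)\lesssim\delta_{\mathcal G}^2 . \tag{2}$$
The MLE satisfies (2) w.h.p. when $g_0\in\mathcal G$ (Lemma 20).

A bounded kernel has only $O(\sigma^{-2})$ singular values above $\sigma$. This gives a bound that does not involve $\mathcal H$.

**Lemma 7 (Option IV).** If $n\sigma^4\ge K\ell$, then w.h.p. $\|\tilde h-h_0\|\lesssim\sigma^\beta+\delta_{\mathcal G}+\nu/\sigma^2$.

In option LS, the ratio $\delta_{\mathcal G}/\sigma$ multiplies the error of the previous iterate. It therefore acts as a contraction factor and disappears from the bound.

**Lemma 8 (Option LS).** Suppose $\sigma\ge K\delta_{\mathcal H}\log(e/\delta_{\mathcal H})$ and $\|h^\dagger-h_0\|\le\epsilon_{\mathcal H}$ for some $h^\dagger\in\mathcal H$. Then w.h.p. $\|\tilde h-h_0\|\lesssim\epsilon_{\mathcal H}+\sigma^\beta+\delta_{\mathcal G}+\delta_{\mathcal H}/\sigma$.

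The remaining term $\delta_{\mathcal G}$ comes from $Qh_0$. The sum in $F_{h,f}$ estimates $\langle h_0,Qf\rangle$ through a telescoping identity, with an error of second order in $\delta_{\mathcal G}$.

**Lemma 9 (Debiasing).** Suppose $h_0\in\mathcal H$, $\beta>1$, $n\sigma^4\ge K\ell$ and
$$\max\big\{(\delta_{\mathcal H}/\sigma)\wedge(\nu/\sigma^2),\ K\delta_{\mathcal H},\ \delta_{\mathcal G}^2\big\}\le\sigma^\beta. \tag{3}$$
Suppose $\|\tilde h-h_0\|_{L_2(\mu)}\le C_1\sigma$ w.h.p., for a constant $C_1$. If $K$ and $L$ are large enough given $C_1$, then w.h.p. the output of Algorithm 2 satisfies $\|\hat h-h_0\|\lesssim\sigma^\beta$.

**Interpretation.** The first term of $\Psi_1$ is the cost of inverting a known operator. The second is the cost of locating the orthogonal complement of its null space. The third is the cost of instruments too weak to detect, and it is present even when $\mathcal H$ has four elements.

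For a numerical comparison, take $\beta=2$.

| $(\delta_{\mathcal G},\delta_{\mathcal H})$ | RDIV | Theorem 5 |
|---|---|---|
| $(n^{-1/2},n^{-1/2})$ | $n^{-1/2}$ | $n^{-2/3}$ |
| $(n^{-1/3},n^{-1/3})$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $(n^{-1/6},n^{-1/2})$ | $n^{-1/6}$ | $n^{-2/3}$ |

In the first two rows, the other earlier bounds in Table 1 coincide with that of RDIV. In the third, the bound of Ghassami et al. (2025) is at best $n^{-1/3}$.

**Remark 10 (Relaxing the density bound).** The lower bound on $g_0$ is needed only to prove (2) for the MLE. Given any first stage satisfying (2), the proofs use only $g_0\le B$ and the marginal bound $p\ge1/B$.

## 7 Misspecified Setting

We now allow $h_0\notin\mathcal H$. Any misspecification of $\mathcal G$ can be absorbed in the number $\delta_{\mathcal G}$ of (2).

**Theorem 11 ($L_2$ rate under misspecification).** Suppose Assumptions 2 and 4 and condition (2) hold, and $\|h^\dagger-h_0\|\le\epsilon_{\mathcal H}$ for some $h^\dagger\in\mathcal H$. Run option LS with $\sigma=K'(\delta_{\mathcal H}^{1/(1+\beta)}+\delta_{\mathcal G})$, for a large constant $K'$. Then w.h.p.
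$$\|\tilde h-h_0\|^2\lesssim\epsilon_{\mathcal H}^2+\delta_{\mathcal H}^{\frac{2\beta}{1+\beta}}+\delta_{\mathcal G}^{2(\beta\wedge1)} .$$

The corresponding bound for RDIV contains $\epsilon_{\mathcal H}^2/\alpha+\alpha^{\beta\wedge1}$, which is at least $\epsilon_{\mathcal H}$ for every regularization parameter $\alpha\le1$. Here the term is $\epsilon_{\mathcal H}^2$, which no estimator with values in $\mathcal H$ can improve in general. With $\epsilon_{\mathcal H}=0$ and $\delta_{\mathcal G}=\delta_{\mathcal H}=\delta_n$, option LS alone attains $\delta_n^{2\beta/(1+\beta)}$ with probability at least $1-Ce^{-n\delta_n^2}$.

## 8 Model Selection

Because the approximation error is not amplified, the same algorithm can select among fitted models.

**Theorem 12 (Selection among candidates).** Suppose Assumptions 2 and 4 and condition (2) hold. Let $h_1,\dots,h_M$ be $[-1,1]$-valued candidates constructed without using $\mathcal D_2$. Option LS over $\{h_1,\dots,h_M\}$, tuned as in Theorem 11, satisfies w.h.p.
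$$\|\tilde h-h_0\|^2\lesssim\min_j\|h_j-h_0\|^2+\Big(\frac{t+\log M}{n}\Big)^{\frac{\beta}{1+\beta}}+\delta_{\mathcal G}^{2(\beta\wedge1)} .$$

**Theorem 13 (Unknown source exponent).** Suppose Assumptions 2–4 hold with an unknown $\beta$ in a known interval $[\beta_-,\beta_+]\subset(0,\infty)$. Let $n\ge3$ and $t\ge\log n$. There is an estimator not depending on $\beta$ such that $\|\hat h-h_0\|^2\le C\Psi_t$ with probability at least $1-Ce^{-t}\log n$, where $C$ depends only on $B,R,\beta_\pm$.

## 9 Conclusion

We determined the minimax $L_2$ rate for NPIV regression in the model of Li et al. (2024). The structural class contributes the classical exponent $2\beta/(1+\beta)$, and its contribution to the inversion error never exceeds $n^{-\beta/(2+\beta)}$. The first stage may converge much more slowly than $\delta_{\mathcal H}$ without affecting the rate. It remains open whether the debiasing step can be implemented with least squares alone, and what the optimal rate is when $X$ and $Z$ share coordinates.

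## Appendix A. Properties of the Learned Operator

In Appendices A and B we condition on $\mathcal D_1$ and assume (1) and (2). Until Section B.4, hidden constants do not depend on $K$. On functions of $x$, the norms $\|\cdot\|$, $\|\cdot\|_{\hat p}$ and $\|\cdot\|_{L_2(\mu)}$ are equivalent. Also
$$\mathbb E[f(X)^2\mid Z]\le B^2\|f\|^2,\qquad\text{so}\qquad\|f(X)a(Z)\|\le B\|f\|\,\|a\|. \tag{4}$$
We have $s_ju_j(z)=\langle v_j,\hat g(\cdot|z)/\hat p\rangle_{\hat p}$ and $s_jv_j(x)=\langle u_j,\hat g(x|\cdot)/\hat p(x)\rangle_n$. Bessel's inequality therefore gives
$$\sup_z|u(z)|+\sup_x|v(x)|\lesssim1/\sigma,\qquad k=\mathbb E_n|u|^2\lesssim\sigma^{-2}. \tag{5}$$
By definition, $\hat T^\dagger\hat T=P$, $\hat Sa_f=Pf$ and $\langle\hat T^\dagger y,f\rangle_{\hat p}=\langle y,a_f\rangle_n$. Moreover,
$$\|a_f\|_n\lesssim\|f\|/\sigma,\qquad\|a_f\|_\infty\lesssim\|f\|/\sigma^2. \tag{6}$$

**Lemma 14.** If $n\sigma^2\ge K\ell$, then w.h.p. the following hold for all $f\in L_2(X)$.

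- (a) $\|(T-\hat T)f\|+\|(T-\hat T)f\|_n\lesssim\delta_{\mathcal G}\|f\|$. Also $\|\mathbb E_ng_0(\cdot|Z)-p\|\lesssim\nu$ and $\|\hat p-p\|\lesssim\delta_{\mathcal G}$.
- (b) $\|(\mathbb E_n-\mathbb E)[\hat Tf(Z)\,g(\cdot|Z)]\|\lesssim\nu\|f\|$ for $g\in\{g_0,\hat g\}$.
- (c) $\|\hat Tf\|\lesssim\|\hat Tf\|_n+\sigma\|f\|$.
- (d) $\|(T^*-\hat S)\hat Tf\|\lesssim\delta_{\mathcal G}\|\hat Tf\|+\nu\|f\|$.

*Proof.* (a) Let $\Delta(z)=\|\hat g(\cdot|z)-g_0(\cdot|z)\|_{L_2(\mu)}\le B$. Then $|(T-\hat T)f|\lesssim\Delta\|f\|$. By (2) and Lemma 18(i), $\mathbb E_n\Delta^2\lesssim\delta_{\mathcal G}^2+\nu^2\lesssim\delta_{\mathcal G}^2$. This proves the first claim. The second is Lemma 18(i) in $L_2(\mu)$. The third follows because $p\ge1/B$ implies $|\hat p-p|\le|\mathbb E_n\hat g(\cdot|Z)-p|$.

(b) Apply Lemma 18(i), in Hilbert–Schmidt norm, to the bounded operators $g(\cdot|Z_i)\otimes\hat g(\cdot|Z_i)$.

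(c) On $L_2(\mu)$, put $\phi=\hat g(\cdot|Z)$, $\Sigma=\mathbb E[\phi\otimes\phi]$ and $\psi=(\Sigma+\sigma^2)^{-1/2}\phi$. Then $\|\psi\|_{L_2(\mu)}^2\le B^2/\sigma^2$. The operator $\mathbb E[(\psi\otimes\psi)^2]$ has norm at most $B^2/\sigma^2$ and trace at most $B^4/\sigma^4$. By Lemma 18(ii), $(\mathbb E_n-\mathbb E)[\psi\otimes\psi]$ has norm $O(K^{-1/2})\le1/2$. Hence $\Sigma\preceq2\mathbb E_n[\phi\otimes\phi]+\sigma^2$, which gives (c).

(d) For $a=\hat Tf$ we have $pT^*a=\mathbb E[a(Z)g_0(\cdot|Z)]$. Thus
$$\hat p\,(\hat Sa-T^*a)=(\mathbb E_n-\mathbb E)[a\hat g]+\mathbb E[a(\hat g-g_0)]+(p-\hat p)T^*a .$$
Bound the first term by (b) and the second by (2). For the third, use (a) and $\|T^*a\|_\infty\le B^2\|a\|$. ∎

The event of Lemma 14 depends only on $\mathcal D_1$ and the instruments $Z_{1:n}$ of $\mathcal D_2$. We work on this event from now on, and set
$$\eta=\delta_{\mathcal G}+\nu/\sigma .$$
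Using the spectral calculus of $T^*T$, define
$$q_{2i}=(T^*T)^{\beta/2-i}\mathbf 1\{T^*T\ge\sigma^2\}w_0\quad(i\ge0),\qquad q_{2i-1}=Tq_{2i}\quad(i\ge1).$$
Since $T$ is a contraction,
$$\mathcal Aq_{j+1}=q_j,\qquad\|q_0-h_0\|\le R\sigma^\beta,\qquad\|q_j\|\le R\max\{1,\sigma^{\beta-j}\}. \tag{7}$$

**Lemma 15.** For all $f\in L_2(X)$ and $1\le j\le m$,
$$\|f_j\|\lesssim\sigma^j\|f\|,\qquad\|f_j\|_\infty\lesssim\sigma^{j-1}\|f\|,\qquad\|\mathcal Af_{j-1}-f_j\|\lesssim\eta\sigma^{j-1}\|f\|, \tag{8}$$
and
$$\Big|\langle h_0,Qf\rangle-\sum_{j=1}^m\langle q_j,\mathcal Af_{j-1}-f_j\rangle\Big|\lesssim\sigma^\beta\|f\|. \tag{9}$$
Moreover, $\|Qh_0\|\lesssim\sigma^\beta+\eta$.

*Proof.* The functions $f_j$ involve only singular values below $\sigma$. So $\|f_j\|_{\hat p}$ for even $j$, and $\|f_j\|_n$ for odd $j$, are at most $\sigma^j\|f\|_{\hat p}$. Lemma 14(c) now gives the first bound in (8). The second follows from $\|\hat Tb\|_\infty\lesssim\|b\|$ and $\|\hat Sa\|_\infty\lesssim\|a\|_n$. For odd $j$, the third is Lemma 14(a), and it holds with $\delta_{\mathcal G}$ in place of $\eta$. For even $j$, it is Lemma 14(d) applied to $f_{j-1}=\hat Tf_{j-2}$.

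By (7), $\langle q_j,\mathcal Af_{j-1}\rangle=\langle q_{j-1},f_{j-1}\rangle$. The sum in (9) therefore equals $\langle q_0,f_0\rangle-\langle q_m,f_m\rangle$. Since $m\ge\beta$, (7) and (8) give (9).

If $\beta\ge1$, each summand in (9) is $O(\eta\|f\|)$. If $\beta<1$, the only summand is $O(\sigma^{\beta-1}\delta_{\mathcal G}\|f\|)=O(\sigma^\beta\|f\|)$. Take $f=Qh_0$. Using $|h_0|\le1$,
$$\|f\|_{\hat p}^2=\langle h_0,f\rangle_{\hat p}\le|\langle h_0,Qf\rangle|+C\|\hat p-p\|\,\|f\|\lesssim(\sigma^\beta+\eta)\|f\|. \qquad∎$$

**Lemma 16.** If $n\sigma^4\ge K\ell$, then w.h.p. the least singular value of $\Omega$ is at least $\sigma/2$, and $\|\mathbb E_n[vv^\top]\|_{\rm op}\lesssim1$.

*Proof.* Given $Z_{1:n}$, the mean of $\Omega_{jl}$ is $s_j\mathbf 1\{j=l\}+\langle u_j,(T-\hat T)v_l\rangle_n$. By Lemma 14(a), the second matrix has norm $O(\delta_{\mathcal G})=O(\sigma/K)$.

By (5), each matrix $u(Z_i)v(X_i)^\top$ has norm $O(\sigma^{-2})$. We have $\mathbb E_n[uu^\top]=I$, and $\mathbb E[vv^\top\mid Z]\preceq CI$ by (4). So the conditional means of $\mathbb E_n[|v|^2uu^\top]$ and $\mathbb E_n[|u|^2vv^\top]$ have norm $O(\sigma^{-2})$. Apply Lemma 18(ii) to the self-adjoint dilation, which has dimension $2k$. The deviation of $\Omega$ from its conditional mean is at most a constant times
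$$\sqrt{\ell/(n\sigma^2)}+\ell/(n\sigma^2)\le2\sigma/\sqrt K .$$
This proves the first claim for large $K$. For the second, Lemma 18(i) in Frobenius norm shows that $\mathbb E_n[vv^\top]$ is within $O(\nu/\sigma^2)=O(1)$ of its conditional mean. ∎

## Appendix B. Proof of Theorem 5

### B.1 Proof of Lemma 7

Clipping can only reduce the error. By Lemma 16, the unclipped estimator is within $(2/\sigma)\,|\mathbb E_n[u(Y-Ph_0(X))]|$ of $Ph_0$ in $\|\cdot\|_{\hat p}$.

Given $Z_{1:n}$, the $j$th coordinate of this vector has mean
$$\langle u_j,TQh_0\rangle_n=\langle u_j,(T-\hat T)Qh_0\rangle_n .$$
So the mean has norm $O(\delta_{\mathcal G}\|Qh_0\|)$. By (4), (5) and Lemma 18(i), the centered part is $O(\nu/\sigma+\nu^2/\sigma^2)=O(\nu/\sigma)$ w.h.p. Hence $\|\tilde h-h_0\|\lesssim\|Qh_0\|+\nu/\sigma^2$, and Lemma 15 completes the proof. ∎

### B.2 Proof of Lemma 8

Put $\tau=\delta_{\mathcal H}/\sigma$ and $\lambda=\log(e/\delta_{\mathcal H})$, so that $\tau\lambda\le1/K$. Then $n\sigma^2\ge K^2t\lambda^2\ge K\ell$, and Lemmas 14 and 15 apply.

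Let $e_h=Y-h(X)-T(h_0-h)(Z)$, which is bounded and has mean zero given $Z$. The function being projected in option LS satisfies
$$Ph+\hat T^\dagger(Y-h(X))-h_0=-Qh_0+\hat T^\dagger(T-\hat T)(h_0-h)+\hat T^\dagger e_h . \tag{10}$$
For $h,h'\in\mathcal H$, write $d=h-h^\dagger$ and $f=h'-h^\dagger$. Then $\langle\hat T^\dagger e_h,f\rangle_{\hat p}=N_1(f)-N_2(d,f)$, where
$$N_1(f)=\langle e_{h^\dagger},a_f\rangle_n,\qquad N_2(d,f)=\langle d(X)-Td(Z),a_f\rangle_n .$$
We bound both terms uniformly over $h$ and $h'$.

*The term $N_1$.* Condition on $Z_{1:n}$. For fixed $f$, Hoeffding's inequality and (6) give $|N_1(f)|\lesssim\|f\|\sqrt{x/n}/\sigma$ with probability at least $1-2e^{-x}$. In addition, (5) and Lemma 18(i) give $|\mathbb E_n[ue_{h^\dagger}]|\lesssim\nu/\sigma$ w.h.p. On that event,
$$|N_1(f)|\lesssim\nu\|f\|/\sigma^2\quad\text{for all }f\in L_2(X). \tag{11}$$

Fix $r=2^i\tau$ with $i\ge0$. Apply Lemma 19(b) repeatedly to the ball of radius $r$ around $h^\dagger$, stopping when the radius is below $256\delta_{\mathcal H}$. Level $l$ has at most $e^{lD}$ centers, each within $2^{1-l}r$ of its parent. Apply Hoeffding's inequality to each of these differences with $x=lD+l+i+t$. The failure probabilities, summed over all $i$ and $l$, are $O(e^{-t})$. Bound the final remainder by (11). For $\|f\|\le r$ we obtain
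$$|N_1(f)|\lesssim\sum_{l\ge1}2^{-l}r\tau\sqrt{l+i}+\delta_{\mathcal H}\nu/\sigma^2\lesssim r\tau\sqrt{1+i}\le r^{3/2}\tau^{1/2}.$$
Thus w.h.p. $|N_1(f)|\lesssim(\|f\|+\tau)^{3/2}\tau^{1/2}$ for all $h'\in\mathcal H$.

*The term $N_2$.* By Lemma 19(b), $\mathcal H$ has a $256\delta_{\mathcal H}$-net of log-cardinality $O(n\delta_{\mathcal H}^2\lambda)$. Apply Lemma 18(i), given $Z_{1:n}$, to each pair in this net, with $x$ a large multiple of $n\delta_{\mathcal H}^2\lambda$. By (4) and (6), w.h.p. all such pairs satisfy
$$|N_2(d,f)|\lesssim\tau\sqrt\lambda\,\|d\|\|f\|+\tau^2\lambda\|f\|\le K^{-1}\|d\|\|f\|+\tau\|f\|.$$
Next, Cauchy–Schwarz, (4), (6) and Lemma 19(a) give, w.h.p.,
$$|N_2(d,f)|\lesssim(\|d\|+\delta_{\mathcal H})\|f\|/\sigma\quad\text{for all }d,f\in\mathcal H-\mathcal H .$$
Since $N_2$ is bilinear, this controls the effect of moving $h$ and $h'$ to the net. Hence, for all $h,h'\in\mathcal H$,
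$$|N_2(d,f)|\lesssim K^{-1}\|d\|\|f\|+\tau(\|d\|+\|f\|+\tau).$$

*Contraction.* Let $h'$ be the iterate following $h$. Comparing its objective with that of $h^\dagger$ gives
$$\|f\|_{\hat p}^2\le2\langle Ph+\hat T^\dagger(Y-h(X))-h^\dagger,f\rangle_{\hat p}.$$
The middle term on the right of (10) has norm $O(K^{-1}(\|d\|+\epsilon_{\mathcal H}))$. Therefore
$$\|f\|^2\lesssim\|f\|\big(\epsilon_{\mathcal H}+\|Qh_0\|+K^{-1}\|d\|\big)+(\|f\|+\tau)^{3/2}\tau^{1/2}+\tau\|d\| .$$
For large $K$, Young's inequality yields
$$\|f\|^2\le\tfrac14\|d\|^2+C(\epsilon_{\mathcal H}+\|Qh_0\|+\tau)^2 .$$
After $\lceil\log_2n\rceil$ rounds, the starting point contributes at most $4/n^2\le4\tau^2$. Lemma 15 and $\nu/\sigma\le\tau$ complete the proof. ∎

### B.3 Proof of Lemma 9

Put $\epsilon=\sigma^\beta\le\sigma$. The hypotheses imply
$$\nu\le\sigma^2/\sqrt K,\qquad\eta\le2\sigma/\sqrt K,\qquad\nu/\sigma\le\epsilon,\qquad\eta^2\lesssim\epsilon. \tag{12}$$
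We first control the dual functions.

**Lemma 17.** Under the hypotheses of Lemma 9, w.h.p., for all $h\in\mathcal H$ and $1\le j\le m$,
$$\|\hat q_j-q_j\|\lesssim\sigma^{-j}\gamma,\qquad\text{where }\gamma=\|h-h_0\|+\epsilon+\sigma\eta .$$

*Proof.* *Step 1: the learned spaces are almost invariant.* Every $a\in U$ equals $\hat Tb$ for some $b\in V$ with $\|b\|\lesssim\|a\|_n/\sigma$. Lemma 14(b) gives $|\|a\|^2-\|a\|_n^2|\lesssim(\nu/\sigma^2)\|a\|_n^2$. By (12), the two norms are equivalent on $U$ for large $K$. With Lemma 14(a) and (d), this yields
$$\|\hat{\mathcal A}d\|\gtrsim\sigma\|d\|,\qquad\|(\mathcal A-\hat{\mathcal A})d\|\lesssim\eta\|d\|\qquad(d\in U\cup V). \tag{13}$$

Regard $\mathcal A$ as a self-adjoint operator on $L_2(X)\oplus L_2(Z)$. Let $\Pi$ be the orthogonal projection onto $V\oplus U$ in this space, and let $\Pi^\perp=I-\Pi$. Since $\hat{\mathcal A}$ preserves $V\oplus U$, (13) gives $\|\Pi^\perp\mathcal A\Pi\|_{\rm op}\lesssim\eta$.

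For $f\in L_2(X)$, Lemma 14(a) and (8) give
$$\|\Pi^\perp Tf\|\le\|Tf-\hat TPf\|\le\|(T-\hat T)f\|+\|f_1\|\lesssim\sigma\|f\|.$$
Taking adjoints, $\|T^*\Pi^\perp a\|\lesssim\sigma\|a\|$ for $a\in L_2(Z)$. Splitting $a=\Pi a+\Pi^\perp a$ then gives $\|\Pi^\perp T^*a\|\lesssim(\eta+\sigma)\|a\|$. Altogether,
$$\|\mathcal A\Pi^\perp\|_{\rm op}=\|\Pi^\perp\mathcal A\|_{\rm op}\lesssim\sigma. \tag{14}$$

It follows that $\|\Pi^\perp q_j\|\lesssim\eta\|q_{j+1}\|+\sigma\|\Pi^\perp q_{j+1}\|$. By (7) and (12), $\eta\|q_{j+1}\|\lesssim\eta+\sigma^{\beta-j}$. Downward induction from $\|q_m\|\le R\sigma^{\beta-m}$ gives
$$\|\Pi^\perp q_j\|+\eta\|q_{j+1}\|\lesssim\eta+\sigma^{\beta-j}\le\sigma^{-j}(\sigma\eta+\epsilon)\qquad(1\le j\le m). \tag{15}$$

*Step 2: the case $j=1$.* Let $q^*=\Pi q_1\in U$, which is determined by $\mathcal D_1$ and $Z_{1:n}$. Since $\beta>1$, we have $\|q^*\|\le R$. Hence $\|q^*\|_n\lesssim1$, $\|q^*\|_\infty\lesssim1/\sigma$, and $q^*=\hat Tb$ with $\|b\|\lesssim1/\sigma$. By (7), (14) and (15),
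$$\|T^*q^*-h_0\|\le\|\mathcal A\Pi^\perp q_1\|+\|q_0-h_0\|\lesssim\sigma\eta+\epsilon .$$
Lemma 16 and the definition of $\hat q_1$ give
$$\tfrac\sigma2\|\hat q_1-q^*\|_n\le|\mathbb E_n[v(h-h_0)]|+|\mathbb E_n[v(h_0-q^*)]| .$$
By Lemmas 16 and 19(a), the first term is $O(\|h-h_0\|_n)=O(\|h-h_0\|+\delta_{\mathcal H})$, uniformly in $h$.

Given $Z_{1:n}$, the vector in the second term has mean
$$\int v\,\big\{h_0\,\mathbb E_ng_0(\cdot|Z)-\mathbb E_n[q^*(Z)g_0(\cdot|Z)]\big\}\,d\mu .$$
By Lemma 14(a) and (b), the function in braces is within $O(\nu/\sigma)$ of $p\,(h_0-T^*q^*)$ in $L_2$. By Bessel's inequality and (12), the mean has norm $O(\sigma\eta+\epsilon)$. By (5) and Lemma 18(i), the centered part is $O(\nu/\sigma+\nu^2/\sigma^2)=O(\epsilon)$ w.h.p. Thus $\|\hat q_1-q^*\|\lesssim\gamma/\sigma$, and (15) gives the claim for $j=1$.

*Step 3: induction.* For $1\le j<m$, let $q^*=\Pi q_{j+1}$. By (13)–(15) and the induction hypothesis,
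$$\sigma\|\hat q_{j+1}-q^*\|\lesssim\|\hat q_j-\hat{\mathcal A}q^*\|\le\|\hat q_j-q_j\|+\|\mathcal A\Pi^\perp q_{j+1}\|+\|(\mathcal A-\hat{\mathcal A})q^*\|\lesssim\sigma^{-j}\gamma .$$
Applying (15) to $q_{j+1}-q^*$ completes the induction. ∎

We now condition on $\mathcal D_1$ and $\mathcal D_2$, on the intersection of the preceding events. The set $\mathcal N$ contains a point $h^\dagger$ with $\|h^\dagger-h_0\|\lesssim\epsilon$. Every $h\in\mathcal N$ satisfies $\|h-\tilde h\|+\gamma\lesssim\sigma$. For $h,h'\in\mathcal N$, write
$$f=h'-h,\qquad r=\|h-h_0\|+\|h'-h_0\|+\epsilon,\qquad G=\tfrac12\|h-h_0\|^2-\tfrac12\|h'-h_0\|^2 .$$
Then $\|f\|\le r$ and $G=\langle h_0-h,f\rangle-\frac12\|f\|^2$. In the next three steps, hidden constants do not depend on $L$.

*Mean.* The moment restriction, (6) and (13) give
$$\mathbb E[(Y-h)a_f]=\langle h_0-h,T^*a_f\rangle=\langle h_0-h,Pf\rangle+O(r^2\eta/\sigma).$$
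By (8), (9) and Lemma 17,
$$\sum_{j=1}^m\mathbb E[\hat q_j(f_{j-1}-f_j)]=\sum_{j=1}^m\langle\hat q_j,\mathcal Af_{j-1}-f_j\rangle=\langle h_0,Qf\rangle+O\big(r(\epsilon+\gamma\eta/\sigma)\big).$$
By (12), $\gamma\eta/\sigma\lesssim K^{-1/2}r+\eta^2\lesssim K^{-1/2}r+\epsilon$. Adding $\mathbb E[-hf_0-f^2/2]$ to the two displays, we obtain
$$\big|\mathbb E[(Y-\tilde h)a_f+F_{h,f}]-G\big|\lesssim K^{-1/2}r^2+\epsilon r .$$

*Clipping.* By (7), Lemma 17 and $\beta>1$, we have $\|\hat q_j\|\lesssim\sigma^{1-j}$. The products $(\tilde h-h)a_f$ and $\hat q_jf_{j-1}$ each pair a function of $X$ with a function of $Z$. By (4), (6) and (8), they have norm $O(\|f\|)$. The sup-norm bound in (8) gives the same for $\hat q_jf_j$, and boundedness of $\mathcal H$ gives it for $hf_0$ and $f^2$. Hence $\mathbb EF_{h,f}^2\lesssim r^2$. Clipping changes the mean by at most $\mathbb EF_{h,f}^2/L\lesssim r^2/L$.

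*Deviation.* The points of $\mathcal N$ are $\epsilon/\sqrt B$-separated in $\|\cdot\|$, and $\epsilon\ge K\delta_{\mathcal H}$. By repeated use of Lemma 19(b), at most $\exp(Cin\delta_{\mathcal H}^2)$ pairs have $\lceil r/\epsilon\rceil=i$. Apply Lemma 18(i) on $\mathcal D_3$ to these pairs with $x=(C+1)in\delta_{\mathcal H}^2$. The total failure probability is $O(e^{-t})$, and
$$x/n\lesssim\delta_{\mathcal H}^2r/\epsilon\le\epsilon r .$$
So the clipped term deviates from its mean by $O(r\sqrt{\epsilon r}+L\epsilon r)$.

For the term $(Y-\tilde h)a_f$, condition (3) leaves two cases.

- If $\delta_{\mathcal H}/\sigma\le\epsilon$, then $x/n\lesssim\sigma^2\epsilon r$. By (6), the deviation is $O(\|f\|\sqrt{\epsilon r}+\|f\|\epsilon r)$, and $\|f\|\le r\wedge2$.
- If $\nu/\sigma^2\le\epsilon$, use instead that $|(\mathbb E_n'-\mathbb E)[u(Y-\tilde h)]|\lesssim\nu/\sigma$ w.h.p., by (5) and Lemma 18(i). The deviation is then $O(\nu\|f\|/\sigma^2)=O(\epsilon r)$ for all $f$.

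*Contraction.* Combining these bounds, w.h.p. all pairs satisfy
$$|J_h(h'-h)-G|\le C(K^{-1/2}+L^{-1})r^2+CLr^{3/2}\epsilon^{1/2}.$$
Fix $K$ and $L$ large. By Young's inequality, the right side is at most
$$\tfrac1{20}\big(\|h-h_0\|^2+\|h'-h_0\|^2\big)+C'\epsilon^2 .$$
If $h'$ is the iterate following $h$, then $J_h(h'-h)\ge J_h(h^\dagger-h)$. Therefore
$$\tfrac9{20}\|h'-h_0\|^2\le\tfrac2{20}\|h-h_0\|^2+C''\epsilon^2 .$$
After $\lceil\log_2n\rceil$ rounds, the squared error is $O(\epsilon^2+n^{-2})=O(\epsilon^2)$. ∎

### B.4 Choice of the threshold

If $\sigma>1$, then $\|h_0\|^2\le1\le K'^{2\beta}\Psi_t$, and we are done. Suppose $\sigma\le1$. Since $\Psi_t\ge\delta_{\mathcal G}^{2\beta}$, condition (1) holds for $K'\ge K$. Lemma 20 supplies (2).

Under option LS, $\sigma\ge K'\delta_{\mathcal H}^{1/(1+\beta)}$. So $\delta_{\mathcal H}/\sigma\le\sigma^\beta$, and Lemma 8 applies with $\epsilon_{\mathcal H}=0$ for large $K'$.

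Under option IV, $\nu\le(\sigma/K')^{2+\beta}$. So $\nu/\sigma^2\le\sigma^\beta$ and $n\sigma^4\ge K'^4t\sigma^{-2\beta}\ge K\ell$ for large $K'$, and Lemma 7 applies.

In both cases $\|\tilde h-h_0\|\le C(\sigma^\beta+\delta_{\mathcal G})$, with $C$ independent of $K$ and $K'$. If $\beta\le1$ or $\delta_{\mathcal G}\le\delta_{\mathcal H}$, then $\delta_{\mathcal G}^2\le\Psi_t$ and the theorem follows.

Otherwise, the same bound gives $\|\tilde h-h_0\|_{L_2(\mu)}\le C_1\sigma$, with $C_1$ independent of $K$ and $K'$. In this case $\max\{\delta_{\mathcal H},\delta_{\mathcal G}^2\}\le\Psi_t^{1/2}\le\sigma^\beta/K'$, so (3) holds. Under either option $\nu\le(\sigma/K')^{1+\beta}$. Hence, for large $K'$,
$$n\sigma^4\ge K'^4t\,\sigma^{-2(\beta-1)}\ge K\ell. \tag{16}$$
Lemma 9 gives $\|\hat h-h_0\|^2\lesssim\sigma^{2\beta}\lesssim\Psi_t$. ∎

## Appendix C. Proof of Theorem 6

It suffices to give one construction for each term of $\Psi_1$, and to use the one for the largest term. Let $c=1/20$.

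In every construction, $(X,Z,Y)$ has density $g(x|z)+y\,r_0(z)$ with respect to the uniform law on $[0,1]^2\times\{\pm1\}$. Here $\frac12\le g\le\frac32$, $g$ integrates to one in each argument, and $r_0=Th_0$ satisfies $|r_0|\le\frac14$. Thus $X$ and $Z$ are uniform, $g_0=g$, and $\mathbb E[Y\mid Z]=r_0$. We always take $h_0=(T^*T)^{\beta/2}w_0$. This function is orthogonal to the null space of $T$, so it is the least-norm solution.

Given an integer $k$, let $\iota(x)=\lceil kx\rceil$. Let $\zeta_0(x),\zeta_1(x),\dots$ be the binary digits of the fractional part of $kx$, recoded as $\pm1$. Under the uniform law, these are fair signs, independent of each other and of $\iota$. We also use that a class contained in a $d$-dimensional linear space has critical radius at most $\sqrt{d/n}$, by Cauchy–Schwarz.

**A hypercube bound.** Consider laws indexed by $\omega\in\{\pm1\}^k$, and let $d_H$ be the Hamming distance. Suppose that $\|h_\omega-h_{\omega'}\|^2=\Delta^2d_H(\omega,\omega')/k$. Suppose also that neighboring vertices satisfy
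$$\iint(g-g')^2\,dx\,dz+\int(r_0-r_0')^2\,dz\le4c^2/n. \tag{17}$$
All joint densities are at least $1/4$, so neighboring laws have Kullback–Leibler divergence at most $16c^2/n$. By Pinsker's inequality, their $3n$-fold products are within $\sqrt{24}\,c<1/4$ in total variation.

Let $h_{\hat\omega}$ be the vertex nearest to $\hat h$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathbb E\,d_H(\hat\omega,\omega)\ge\frac k2(1-\frac14)$ for some $\omega$. Since $d_H\le k$, we have $d_H\ge k/8$ with probability at least $2/7$. On that event $\|\hat h-h_\omega\|^2\ge\Delta^2/32$.

**First term.** Let $k$ be the largest power of two not exceeding $n\delta_{\mathcal H}^2\wedge n^{1/(2+\beta)}$. Put $s=c(k/n)^{1/(2+2\beta)}$, so that $s\sqrt k\le c$. With $H$ a $k\times k$ Hadamard matrix, set
$$g=1+s\sqrt k\,H_{\iota(x)\iota(z)}\,\zeta_0(x)\zeta_0(z),\qquad\mathcal G=\{g\}.$$
On the $k$-dimensional space $\{\zeta_0b_\iota:b\in\mathbb R^k\}$, we have $T^*T=s^2I$. Let $\mathcal H$ consist of the elements of this space bounded by one.

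Take $w_0=\zeta_0\omega_\iota$ and $h_\omega=s^\beta w_0$. Then $|r_0|\le c$, because $h_\omega$ has mean zero and $|g-1|\le c$. The left side of (17) equals $4s^{2\beta+2}/k\le4c^2/n$. The hypercube bound applies with
$$\Delta^2=4s^{2\beta}\gtrsim\delta_{\mathcal H}^{2\beta/(1+\beta)}\wedge n^{-\beta/(2+\beta)} .$$

**Second term.** Let $k=\lfloor n(\delta_{\mathcal G}\wedge\delta_{\mathcal H})^2\rfloor-1\ge1$ and $\theta=c\sqrt{k/n}$. Set
$$\varphi_\omega=\zeta_0+\theta\omega_\iota\zeta_1,\qquad g_\omega=1+\tfrac14\varphi_\omega(x)\zeta_0(z).$$
Then $T^*T\varphi_\omega=\kappa\varphi_\omega$, where $\kappa=(1+\theta^2)/16$. Take $w_0=\varphi_\omega/2$ and $h_\omega=\kappa^{\beta/2}\varphi_\omega/2$. Let $\mathcal G=\{g_\omega\}_\omega$ and $\mathcal H=\{h_\omega,\varphi_\omega/2\}_\omega$. Each class spans at most $k+1$ dimensions, so the critical radii are as required.

The function $r_0=\kappa^{\beta/2}(1+\theta^2)\zeta_0/8$ does not depend on $\omega$. The left side of (17) equals $\theta^2/(4k)=c^2/(4n)$. The hypercube bound applies with $\Delta^2=\kappa^\beta\theta^2\gtrsim(\delta_{\mathcal G}\wedge\delta_{\mathcal H})^2$.

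**Third term.** Let $k=1$, $D_0=n\delta_{\mathcal G}^2\ge2$, $M=\lceil e^{D_0}\rceil$ and $\theta=c\delta_{\mathcal G}$. Let $\mathcal G$ consist of the densities
$$g_{j,\pm}=1+\tfrac14\zeta_0(x)\zeta_0(z)+\theta\{\zeta_0(x)\pm\zeta_1(x)\}\zeta_j(z),\qquad1\le j\le M .$$
Their differences form a symmetric set of at most $4M^2$ functions bounded by $4\theta$. The maximal inequality for Rademacher sums gives
$$\bar R_n(\delta_{\mathcal G};\mathcal G)\le4\theta\sqrt{2\log(4M^2)/n}\le4\theta\sqrt{8D_0/n}\le\delta_{\mathcal G}^2 .$$

The span of $\zeta_0,\zeta_1$ is invariant under $T^*T$. In the basis $(\zeta_0,\pm\zeta_1)$, the restriction of $T^*T$ is
$$\Gamma=\begin{pmatrix}\frac1{16}+\theta^2&\theta^2\\\theta^2&\theta^2\end{pmatrix},$$
for every $j$ and both signs. Its eigenvalues satisfy $\frac1{16}\le\kappa_1\le1$ and $\frac{\theta^2}{16}\le\kappa_2\le\theta^2$. Therefore
$$(\Gamma^{\beta/2})_{12}=\theta^2\,\frac{\kappa_1^{\beta/2}-\kappa_2^{\beta/2}}{\kappa_1-\kappa_2}\ge(4^{-\beta}-20^{-\beta})\theta^2,\qquad(\Gamma^{\beta/2})_{22}\ge(\theta/4)^\beta .$$
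Take $w_\pm=(\zeta_0\pm\zeta_1)/4$. The resulting solutions are $h_\pm=a\zeta_0\pm b\zeta_1$, where $a,b$ do not depend on $j$ or on the sign. They satisfy $|a|+|b|\le\frac12$ and $b\gtrsim\theta^{\beta\wedge2}$. Let $\mathcal H=\{h_\pm,w_\pm\}$, which spans two dimensions.

For both signs, $r_0=\frac a4\zeta_0+\theta(a+b)\zeta_j$. The joint density is thus $\pi_0+\theta\zeta_j(z)W_\pm(x,y)$, where
$$\pi_0=1+\tfrac14\zeta_0(z)\{\zeta_0(x)+ay\}\ge\tfrac58,\qquad W_\pm=\zeta_0(x)\pm\zeta_1(x)+(a+b)y .$$
The integral $\int\theta^2\zeta_j(z)\zeta_l(z)W_\pm^2/\pi_0$ vanishes for $j\ne l$, and is at most $4\theta^2$ for $j=l$. So, for either sign, the uniform mixture over $j$ of the $3n$-fold products has $\chi^2$-divergence from $\pi_0^{\otimes3n}$ at most
$$\frac{(1+4\theta^2)^{3n}-1}{M}\le(e^{0.03D_0}-1)e^{-D_0}\le0.03 .$$
The two mixtures are therefore within $\sqrt{0.03}<\frac12$ in total variation. Every test of the sign errs with probability at least $1/4$ under some $(j,\pm)$. Choosing the nearer of $h_+$ and $h_-$ to $\hat h$ is such a test, and when it errs,
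$$\|\hat h-h_0\|^2\ge b^2\gtrsim\delta_{\mathcal G}^{2(\beta\wedge2)} . \qquad∎$$

## Appendix D. Proofs of Theorems 11–13

**Proof of Theorem 11.** If $\sigma>1$, the claim follows from boundedness. Otherwise, Lemma 8 applies for large $K'$, and $\delta_{\mathcal H}/\sigma\le\sigma^\beta\lesssim\delta_{\mathcal H}^{\beta/(1+\beta)}+\delta_{\mathcal G}^\beta$. ∎

**Proof of Theorem 12.** Condition on the candidates. Scale each of their $M^2$ differences down, if necessary, to have norm at most $r$. Lemma 18(i), a union bound and integration of the tail give
$$\bar R_n(r;\{h_1,\dots,h_M\})\lesssim r\sqrt{\log(2M)/n}+\log(2M)/n .$$
Apply Theorem 11 with $\delta_{\mathcal H}=C\sqrt{(t+\log M)/n}$. If this number exceeds one, the claim follows from boundedness. ∎

**Proof of Theorem 13.** We first check that the constants in Theorem 5 are uniform over $[\beta_-,\beta_+]$ when $t\ge\log n$. Those in Lemmas 7–9 depend on $\beta$ only through $m\le\lceil\beta_+\rceil$. In Section B.4, only (16) could degenerate, as $\beta\downarrow1$. But $\sigma\ge n^{-1/2}$ gives $\ell\le3t$, so (16) holds once $K'^4\ge3K$.

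Let $\beta_i=\beta_-+i/\log n$, for those $i\ge0$ with $\beta_i\le\beta_+$. Let $\hat h_i$ be the estimator of Theorem 5 tuned for $\beta_i$, and let $\rho_i=C\,\Psi_t(\beta_i)^{1/2}$ be its error bound in $L_2(\mu)$. The $\rho_i$ are nonincreasing. Select the largest $i$ such that
$$\|\hat h_i-\hat h_l\|_{L_2(\mu)}\le2\rho_l\quad\text{for all }l\le i .$$

Let $i^*$ be the largest index with $\beta_{i^*}\le\beta$. Assumption 2 holds, with the same $R$, for every smaller exponent. By a union bound, $\|\hat h_l-h_0\|_{L_2(\mu)}\le\rho_l$ for all $l\le i^*$, with the stated probability. On this event the selected index is at least $i^*$, so the error is at most $3\rho_{i^*}$. The exponents in $\Psi_t$ are Lipschitz in $\beta$ and their bases lie in $[1/n,1]$. Hence $\rho_{i^*}^2\lesssim\Psi_t(\beta)$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 18 (Concentration inequalities).** Let $x\ge1$. Each bound below holds with probability at least $1-2e^{-x}$, with an absolute hidden constant.

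- (i) (Pinelis, 1994.) Let $\xi_i$ be independent centered elements of a separable Hilbert space, with $\|\xi_i\|\le b$ and $\frac1n\sum_i\mathbb E\|\xi_i\|^2\le s^2$. Then $\|\frac1n\sum_i\xi_i\|\lesssim s\sqrt{x/n}+bx/n$.
- (ii) (Minsker, 2017.) Let $\xi_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|_{\rm op}\le b$. Suppose $\frac1n\sum_i\mathbb E\xi_i^2$ has norm at most $s^2$ and trace at most $ds^2$, where $d\ge1$. Then the bound in (i) holds in operator norm, with $x+\log d$ in place of $x$.
- (iii) (Talagrand's inequality; Bousquet, 2002.) Let $S=\sup_f|(\mathbb E_n-\mathbb E)f|$, over a class with $|f|\le b$ and $\|f\|\le s$. Then $S\lesssim\mathbb ES+s\sqrt{x/n}+bx/n$.

**Lemma 19 (Consequences of the critical radius).**

- (a) Let $(\mathcal F,\delta)$ be $(\mathcal G,\delta_{\mathcal G})$ or $(\mathcal H,\delta_{\mathcal H})$. Let $\Phi(x,z,\cdot)$ be $O(1)$-Lipschitz and vanish at zero. Then w.h.p., for all $f\in\mathcal F-\mathcal F$,
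$$|(\mathbb E_n-\mathbb E)\Phi(X,Z,f)|\lesssim(\|f\|+\delta)^{3/2}\delta^{1/2}.$$
In particular, w.h.p. $\|f\|_n\lesssim\|f\|+\delta$ for all such $f$.
- (b) There is $D\lesssim n\delta_{\mathcal H}^2$ such that every ball in $(\mathcal H,\|\cdot\|)$ of radius $r\ge256\delta_{\mathcal H}$ is covered by at most $e^D$ balls of radius $r/2$, with centers in the original ball.

*Proof.* (a) Let $r=2^i\delta$ with $i\ge0$. By symmetrization and contraction, the expected supremum over $\|f\|\le r$ is $O(r\delta)$. Lemma 18(iii) with $x=2^it\le nr\delta$ bounds the supremum by $O(r^{3/2}\delta^{1/2})$. Sum the failure probabilities over $i$. For the last claim, take $\Phi$ to be the square function on the bounded range of $f$.

(b) We run the Fano argument of Yang and Barron (1999) in reverse. Let $h_1,\dots,h_M$ be $r/2$-separated points in the ball, whose center is $h$. Put $\rho=256\delta_{\mathcal H}$ and $b_j=(\rho/r)(h_j-h)$. These functions are $\rho/2$-separated, with $\|b_j\|\le\rho$ and $|b_j|\le2$.

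Draw an index $I$ uniformly. Draw $n$ copies of $X$, with labels $y_i\in\{\pm4\}$ of conditional mean $b_I(X_i)$. Estimate $I$ by maximizing $2\mathbb E_n[yb_j]-\|b_j\|^2$ over $j$. Given $I$, this criterion has mean $\|b_I\|^2-\|b_j-b_I\|^2$. An error therefore requires
$$\max_j|(\mathbb E_n-\mathbb E)[yb_j]|\ge\rho^2/16 .$$
By symmetrization, this maximum has expectation at most $8\bar R_n(\rho;\mathcal H)\le8\rho\delta_{\mathcal H}$. By Markov's inequality, the error probability is at most $1/2$.

Comparing with fair random labels shows that the mutual information between $I$ and the data is at most $n\rho^2/16$. Fano's inequality gives $\log M\le n\rho^2/8+2\log2$. A maximal separated set is the required cover. ∎

**Lemma 20 (Convergence rate of the MLE).** If $g_0\in\mathcal G$ and Assumption 4 holds, the MLE satisfies (2) w.h.p.

*Proof.* Here $\mathbb E_n$ refers to $\mathcal D_1$. Put $f=\hat g-g_0$ and $\Phi=-\log(1+f/(2g_0))$. As a function of $f$, $\Phi$ is $B$-Lipschitz on $f\ge-g_0$, and we extend it by a constant below that range. Concavity of the logarithm and optimality of $\hat g$ give
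$$\mathbb E_n\Phi\le-\tfrac12\mathbb E_n\log(\hat g/g_0)\le0 .$$
On the other hand, $\mathbb E\Phi$ is the mean Kullback–Leibler divergence from $g_0$ to $(\hat g+g_0)/2$. It dominates the mean squared Hellinger distance, so
$$\mathbb E\Phi\ge\frac1{16B}\,\mathbb E\int f^2\,d\mu\gtrsim\|f\|^2 .$$
Lemma 19(a) yields $\|f\|^2\lesssim(\|f\|+\delta_{\mathcal G})^{3/2}\delta_{\mathcal G}^{1/2}$, and hence $\|f\|\lesssim\delta_{\mathcal G}$. Since $g_0\ge1/B$, condition (2) follows. ∎
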